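# Matching Stratified Sampling SGD with a Near-Optimal Number of Reconstructions

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm SGD-RS of Liu *et al.* converges on convex finite sums at a rate governed by the best $k$-clustering of the current component gradients. Its analysis requires well-separated clusters and does not bound the number of reclusterings. We remove the separation requirement and bound the total cost, while allowing the clusters to change arbitrarily. Our first algorithm attains the same rate, up to a constant and a logarithmic factor, with $O(\sqrt T\log(nT))$ passes over the $n$ components in $T$ iterations. A second algorithm reaches accuracy $\epsilon$ with $O(k\log(1/\epsilon))$ passes and additional sampling that does not depend on $n$. A lower bound for randomized algorithms shows that the optimal number of passes is $\min\{k,1/\epsilon\}$ up to logarithms. It also shows that the total cost of the first algorithm is optimal up to one logarithm at every accuracy once $k\ge\sqrt n$. The upper bounds hold under a spectral condition that is weaker than clusterability.

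## 1 Introduction

Mini-batch Stochastic Gradient Descent (SGD) replaces an average of $n$ gradients by an average over a small sample. Its speed depends on the variance of that estimate. Under uniform sampling, a few unusual training instances can make the variance large even when the objective itself is well behaved.

One remedy is *importance sampling*. Zhao and Zhang [2015] and Needell *et al.* [2016] derive fixed distributions from known constants of the components. Borsos *et al.* [2018] learn the best fixed distribution online, with regret proportional to the largest squared component gradient. El Hanchi and Stephens [2020] track a moving distribution for smooth components, and Zhao *et al.* [2022] combine adaptive sampling with variance reduction, also under smoothness.

A second remedy is *stratified sampling*, which removes the variance between groups of similar gradients. Zhao and Zhang [2014] form the groups from the features. Cluster-based variance reduction [Hofmann *et al.*, 2015; Allen-Zhu *et al.*, 2016] and determinantal mini-batches [Bardenet *et al.*, 2021; Tran *et al.*, 2026] likewise use a fixed geometry of the data. Liu *et al.* [2020] and Faghri *et al.* [2020] instead cluster the current gradients. Liu *et al.* prove a rate in terms of the best strata at each iteration, provided these strata are well separated. They observe few reconstructions in experiments, but their theory permits one per iteration, which would be as expensive as full gradient descent.

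In this paper, we show that convexity alone keeps this cost small. Let $M$ bound the gradient of the objective, let $R$ bound the distance to a minimizer, and put $\rho=MR/\epsilon$. Let $\kappa M^2$ bound the trace of the gradient covariance after each eigenvalue is capped at $M^2$. If the gradients at each point form $k$ clusters with within-cluster variance at most $kM^2$, then one can take $\kappa=2k$. Our contributions are the following.

- We extend the convex rate of SGD-RS to unseparated and arbitrarily changing strata, with **all** gradient evaluations counted. The total is $O((n\rho+\kappa\rho^2)\log(n\rho))$. The best earlier dimension-free bound that we know under these hypotheses is the $O(n\rho^2)$ of full gradient descent.
- We give a second algorithm that uses $O(n\kappa\log\rho)+\mathrm{poly}(\kappa,\rho)$ evaluations.
- We prove the lower bound $\Omega(n\min\{\kappa,\rho\}+\kappa\rho^2)$.

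No Lipschitz or smoothness constant of an individual component enters these bounds.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\Pi_W$ for projection onto $W$, and $\mathbb A[a_s]=\frac1n\sum_{s=1}^n a_s$. A *pass* is $n$ component gradient evaluations.

## 2 Preliminaries

We consider
$$\min_{w\in W} f(w)=\mathbb A[f_s(w)].\tag{1}$$
Each $f_s:\mathbb R^d\to\mathbb R$ is convex and differentiable, and $W$ is closed and convex. The starting point $w^0\in W$ is within distance $R$ of a minimizer $w^*$, and $f^*=f(w^*)$. We assume $\rho\ge3$ and $\|\nabla f\|\le M$ on $\mathbb R^d$. Theorem 6(b) needs the gradient bound only on a ball.

### 2.1 Stratified Sampling

For batch size $b\ge k$, the optimal value of the SGD-RS surrogate is
$$V_k(w)=\min_{A_1,\dots,A_k}\frac1{nb}\sum_{i=1}^k\sum_{s\in A_i}\|\nabla f_s(w)-\mu_i\|^2.$$
The minimum is over partitions of the components, and $\mu_i$ is the mean gradient in $A_i$. Suppose that SGD-RS maintains optimal strata and that $V_k(w^t)\le\sigma^2$ for all $t$. Theorem 6 of Liu *et al.* [2020] then bounds its expected error by
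$$R\sqrt{(M^2+\sigma^2)/T}.\tag{2}$$
This is the result we improve.

### 2.2 Capped Variance

Let $\lambda_1(w)\ge\lambda_2(w)\ge\cdots$ be the eigenvalues of the covariance of $\nabla f_s(w)$ for uniform $s$. For $c>0$, define
$$\nu_c(w)=\sum_i\min\{\lambda_i(w),c\}.$$

**Proposition 1.** *For every $k$, $\ \nu_c(w)\le(k-1)c+bV_k(w)$.*

The capped variance can be small without any clusters. For example, it is at most $rc$ whenever the gradients lie in an affine subspace of dimension $r$.

## 3 Method

Our algorithms never compute strata. They reconstruct one weight $\tau_s$ per component and sample with probabilities $p_s=\tau_s/\sum_r\tau_r$.

### 3.1 Constructing the Estimate

We keep an anchor $y^t$ at which the full gradient is known. For step size $\eta$, define
$$\delta_s^t=\nabla f_s(w^t)-\nabla f_s(y^t),\qquad \alpha_s^t=\frac{\eta\|\delta_s^t\|^2}{2bnp_s},\qquad \beta_s^t=\langle\delta_s^t,w^t-y^t\rangle\ge0 .$$
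Using the correction $\delta_s^t$ costs $\alpha_s^t$ in variance, and omitting it costs $\beta_s^t$ in bias. Algorithm 1 pays the smaller cost.

> **Algorithm 1** SGD with Reconstructed Weights
>
> **Input:** $w^0,T,b,\eta,q,G$. Set $y^0=w^0$ and $\tau_s=G$ for all $s$. Compute $\nabla f(y^0)$.
>
> **For** $t=0,\dots,T-1$:
> 1. Draw $s_1,\dots,s_b$ independently from $p$ and set
> $$g^t=\nabla f(y^t)+\frac1b\sum_{i=1}^b\mathbf 1[\alpha^t_{s_i}\le\beta^t_{s_i}]\frac{\delta^t_{s_i}}{np_{s_i}}.$$
> 2. Set $w^{t+1}=\Pi_W(w^t-\eta g^t)$.
> 3. Independently, with probability $q$, *reconstruct*: set $\tau_s\leftarrow(\tau_s^2+\|\delta_s^t\|^2)^{1/2}$ for all $s$, set $y^{t+1}=w^t$, and store $\nabla f(w^t)$. Otherwise set $y^{t+1}=y^t$.
>
> **Output:** $\bar w=\frac1T\sum_{t<T}w^t$.

The algorithm stores $O(n+d)$ numbers and makes at most $n+2bT+2nqT$ evaluations in expectation. The anchor comes from SVRG [Johnson and Zhang, 2013] and its random refresh from loopless variants [Hofmann *et al.*, 2015; Kovalev *et al.*, 2020]. The weight update is the full-information rule of Borsos *et al.* [2018], applied to gradient differences.

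### 3.2 Reconstructing Less Often

Algorithm 2 spends more samples to save passes. Its reweighting follows an idea of Clarkson [1995]. We rescale so that $M=R=1$ and $w^0=0$, and intersect $W$ with the unit ball. Write $g_s(w)=\nabla f_s(w)-\nabla f_s(0)$.

> **Algorithm 2** Few-Pass Variant
>
> **Input:** $\epsilon,J,m,\Lambda,b$. Set $\tau_s=1$ for all $s$. Compute $\nabla f(0)$.
>
> **Repeat** for $J$ rounds:
> 1. From $w^0=0$, take $m^2$ steps $w^{t+1}=\Pi_W(w^t-\hat g^t/\sqrt m)$, where
> $$\hat g^t=\nabla f(0)+\epsilon w^t+\frac1b\sum_{i=1}^b\mathbf 1[s_i\notin D_t]\frac{g_{s_i}(w^t)}{np_{s_i}}.$$
> The $s_i$ are fresh independent samples from $p$, and $D_t=\{s:\max_{j\le t}\|g_s(w^j)\|>\Lambda\tau_s\}$. Membership in $D_t$ is tested only for sampled indices.
> 2. Split $\{0,\dots,m^2-1\}$ into $m$ consecutive blocks of length $m$. Choose a block $I$ uniformly. The round's candidate is $\bar w=\frac1m\sum_{t\in I}w^t$.
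> 3. Choose $t\in I$ uniformly and set $\tau_s\leftarrow\tau_s+\|g_s(w^t)\|$ for all $s$.
>
> **Output:** the candidate of a uniformly random round.

## 4 Theoretical Analysis

This section states the results. The appendix contains all proofs.

### 4.1 Convexity Limits How Gradients Change

The starting observation is that the average gradient stays bounded even when each component is evaluated at its own point.

**Definition 1.** A set $Y$ is *$G$-tame* if $\|\mathbb A[\nabla f_s(x_s)]\|\le G$ for all $x_1,\dots,x_n\in Y$.

**Lemma 2.** *If $\|\nabla f\|\le M$ everywhere, then $\mathbb R^d$ is $M$-tame. Moreover, let $x_j,x_j'$, $1\le j\le m$, lie in any $G$-tame set, and put $\delta_{js}=\nabla f_s(x_j)-\nabla f_s(x_j')$. For positive semidefinite matrices $Q_j$, put $a_{js}=(\delta_{js}^\top Q_j\delta_{js})^{1/2}$ and $\mathcal T=\sum_j\operatorname{tr}Q_j$. Then*
$$\mathbb A\big[\max_j a_{js}\big]\le G\sqrt{2\pi\mathcal T},\tag{3}$$
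$$\mathbb A\Big[\big(\textstyle\sum_j a_{js}^2\big)^{1/2}\Big]\le6G\sqrt{\mathcal T\ln(em)}.\tag{4}$$

The passage from (3) to (4) is in the spirit of Nikishin–Maurey factorization (see [Pisier, 1986]). It lets one sampling distribution serve many unrelated low-dimensional subspaces. The next lemma supplies those subspaces.

**Lemma 3.** *For $x,x'$ in a $G$-tame set and $c>0$, there is an orthogonal projection $P$ such that*
$$c\operatorname{tr}P+\tfrac12\mathbb A\big[\|(I-P)(\nabla f_s(x)-\nabla f_s(x'))\|^2\big]\le\nu_c(x)+\nu_c(x')+2G^2 .$$

### 4.2 Occasional Reconstruction Suffices

For Algorithm 1, let $\mathbb E_t$ denote expectation given the history before iteration $t$. Put
$$\ell_t=\mathbb A[\min\{\alpha_s^t,\beta_s^t\}],\quad e_t=\eta^2G^2+2\eta\ell_t,\quad c=G^2\ln(eT),\quad L=\log_2(1+4n^2T).$$

**Lemma 4.** *If $\{w^t,y^t\}$ is $G$-tame, then every $z\in W$ determined by that history satisfies*
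$$\mathbb E_t\|w^{t+1}-z\|^2\le\|w^t-z\|^2-2\eta\big(f(w^t)-f(z)\big)+e_t .$$

**Lemma 5.** *Let $t_1<\dots<t_m$ be the first $m$ reconstruction times, $x_0=w^0$, and $x_j=w^{t_j}$. If $\{x_0,\dots,x_m\}$ is $G$-tame, then*
$$\sum_{j=1}^m\ell_{t_j}\le\frac{52\eta}{b}\sum_{j=1}^m\big(\nu_c(x_j)+\nu_c(x_{j-1})+2G^2\big)+\sqrt{2\pi}\,LG\Big(\sum_{j=1}^m\|x_j-x_{j-1}\|^2\Big)^{1/2}.$$

The last term pays for all gradients that the weights failed to anticipate. We will show that the squared anchor movements sum to $O(R^2)$ in expectation.

### 4.3 Faster Convergence

Given $G$ and $\bar\nu\ge0$, set
$$H^2=G^2+\frac{208(G^2+\bar\nu)}b,\qquad\eta=\frac R{H\sqrt T},\qquad q=\frac{8LG}{H\sqrt T}.\tag{5}$$
We assume $q\le1$, which holds whenever $T\ge64L^2$.

**Theorem 6.** *Run Algorithm 1 with the parameters (5), and suppose that $\mathbb E\,\nu_c(w^t)\le\bar\nu$ for all $t<T$. The expected number of reconstructions is at most $8L\sqrt T$, and the following hold.*

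*(a) If $G=M$, then*
$$\mathbb Ef(\bar w)-f^*\le\frac{3RH}{2\sqrt T}.$$

*(b) Suppose only that $\|\nabla f\|\le M$ within distance $64R\log_2T$ of $w^0$, where $T\ge2$ is a power of two. If $G=300M$, then $f(\bar w)-f^*\le12RH/\sqrt T$ with probability at least $3/4$.*

**Remark.** Suppose $V_k(w^t)\le\sigma^2$ along the run. Proposition 1 allows $\bar\nu=(k-1)c+b\sigma^2$. For $b\ge k\ln(eT)$, part (a) then gives error at most $22R\sqrt{(M^2+\sigma^2)/T}$. This is (2) up to a constant, with no separation assumption and a vanishing reconstruction frequency. For $b\ge k$, the same bound holds with $M^2$ replaced by $M^2\ln(eT)$.

The next two results assume, for some $1\le\kappa\le n$, that
$$\nu_{M^2}(w)\le\kappa M^2\quad\text{for all }w\in W.\tag{6}$$

**Corollary 7.** *Under (6), expected error $\epsilon$ is attainable with $O((n\rho+\kappa\rho^2)\log(n\rho))$ component gradient evaluations in expectation.*

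**Theorem 8.** *Under (6), Algorithm 2 with the parameters (9) returns an $\epsilon$-optimal point with probability at least $4/5$. It uses $O(\kappa\log\rho)$ passes and $\mathrm{poly}(\kappa,\rho)$ further evaluations. The polynomial does not depend on $n$ or $d$.*

### 4.4 The Number of Passes Is Nearly Optimal

A query returns the value and gradient of one component at one point. Query points may lie in any ball about the origin whose radius is fixed independently of $d$.

**Theorem 9.** *Let $2\le k\le n$, let $W$ be the ball of radius $R$ about the origin, and let $d$ be sufficiently large. Consider instances of (1) with $M$-Lipschitz $f$ and at most $k$ distinct components. Every randomized algorithm that finds an $\epsilon$-optimal point with probability at least $3/4$ on these instances needs*
$$\Omega\big(n\min\{k,\rho\}+k\rho^2\big)$$
*queries in the worst case.*

These instances have $V_k=0$, so they satisfy (6) with $\kappa=k-1$. Hence the optimal coefficient of $n$ is $\min\{\kappa,\rho\}$, up to logarithms. Corollary 7 is optimal in total cost, up to one logarithm, whenever $\kappa\ge\min\{\rho,n/\rho\}$. This covers every accuracy if $\kappa\ge\sqrt n$.

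## 5 Conclusion

For convex components, the benefit of the best iteration-dependent strata can be obtained without separation or drift assumptions, and with a near-optimal number of passes.

Some limitations remain. The exact total complexity is open when $\kappa<\min\{\rho,n/\rho\}$ and $n$ is too small to dominate the polynomial in Theorem 8. That polynomial has high degree, so Algorithm 2 is of theoretical interest only. Our constants are larger than those in (2), and we use the bound on $\nabla f$ outside $W$. The arguments rely on convexity and do not address the non-convex theorem of Liu *et al.*

## Appendix: Proofs

### A.1 Proposition 1 and Lemma 3

*Proposition 1.* The vectors $\mu_i-\nabla f(w)$ have weighted sum zero, so they span a subspace of dimension at most $k-1$. The mean squared distance of the centered gradients from this subspace is at most $bV_k(w)$. By the variational characterization of eigenvalues, $\sum_{i\ge k}\lambda_i(w)\le bV_k(w)$. Each remaining eigenvalue contributes at most $c$. ∎

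*Lemma 3.* Let $r,r'$ count the eigenvalues exceeding $c$ at $x,x'$, and let $h,h'$ be the sums of the other eigenvalues. Thus $\nu_c(x)=cr+h$ and $\nu_c(x')=cr'+h'$. Let $P$ project onto the sum of the two leading eigenspaces, so $\operatorname{tr}P\le r+r'$.

The gradient differences have mean of norm at most $2G$. After centering and applying $I-P$, their mean square is at most $2h+2h'$. The uncentered mean square is therefore at most $4G^2+2h+2h'$. ∎

### A.2 Lemma 2

The affine function $x\mapsto\mathbb A[f_s(x_s)+\langle\nabla f_s(x_s),x-x_s\rangle]$ lies below $f$. An affine minorant of an $M$-Lipschitz function on $\mathbb R^d$ has slope of norm at most $M$. This proves the first claim.

For points $x_s,x_s'$ in a $G$-tame set and any vector $u$,
$$\mathbb A\big[|\langle\nabla f_s(x_s)-\nabla f_s(x_s'),u\rangle|\big]\le2G\|u\|.\tag{7}$$
To see this, exchange $x_s$ and $x_s'$ wherever the inner product is negative, and apply Definition 1 twice. In particular, each gradient difference has norm at most $2nG$.

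Let $\xi$ be a centered Gaussian vector with covariance $\sum_jQ_j$. Then $a_{js}\le\sqrt{\pi/2}\,\mathbb E|\langle\delta_{js},\xi\rangle|$. For each value of $\xi$, apply (7) with the maximizing $j$ chosen separately for each $s$. This gives
$$\mathbb A[\max_ja_{js}]\le\sqrt{\pi/2}\;\mathbb E\,\mathbb A[\max_j|\langle\delta_{js},\xi\rangle|]\le\sqrt{2\pi}\,G\,\mathbb E\|\xi\|,$$
and (3) follows.

For (4), let $\zeta_j=\min\{1/U_j,m\}$ with independent $U_j$ uniform on $(0,1)$. Then $\mathbb E\zeta_j=\ln(em)$. Fix $s$ with $2h:=\sum_ja_{js}^2>0$. The indices with $a_{js}^2\ge h/m$ contribute at least $h$ to this sum. For each of them,
$$\Pr(\zeta_ja_{js}^2\ge h)=\min\{1,a_{js}^2/h\}.$$
These probabilities sum to at least one. By independence, one of the events occurs with probability at least $1-1/e$. Hence
$$\Big(\sum_ja_{js}^2\Big)^{1/2}\le\frac{\sqrt2}{1-1/e}\,\mathbb E\max_j\sqrt{\zeta_j}\,a_{js}.$$
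Average over $s$, apply (3) to the matrices $\zeta_jQ_j$, and use Jensen's inequality. The resulting constant is $2\sqrt\pi/(1-1/e)<6$. ∎

### A.3 Lemma 4

Drop the superscript $t$, and let $K=\{s:\alpha_s\le\beta_s\}$. The mean $\bar g=\mathbb E_tg$ averages $\nabla f_s(w)$ for $s\in K$ and $\nabla f_s(y)$ for $s\notin K$. Tameness gives $\|\bar g\|\le G$. Since the samples are independent,
$$\eta^2\mathbb E_t\|g\|^2\le\eta^2G^2+2\eta\,\mathbb A[\mathbf 1_{s\in K}\alpha_s].$$
Convexity gives $\langle\nabla f_s(w),w-z\rangle\ge f_s(w)-f_s(z)$. It also gives
$$\langle\nabla f_s(y),w-z\rangle=\langle\nabla f_s(y),y-z\rangle+\langle\nabla f_s(w),w-y\rangle-\beta_s\ge f_s(w)-f_s(z)-\beta_s.$$
Thus $\langle\bar g,w-z\rangle\ge f(w)-f(z)-\mathbb A[\mathbf 1_{s\notin K}\beta_s]$. Expand $\|w-\eta g-z\|^2$ and use nonexpansiveness of $\Pi_W$. ∎

### A.4 Lemma 5

Assume $m\ge1$. Put $\delta_{js}=\nabla f_s(x_j)-\nabla f_s(x_{j-1})$ and
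$$A=\mathbb A\Big[\big(\textstyle\sum_j\|\delta_{js}\|^2\big)^{1/2}\Big],\qquad Z=\sum_j\big(\nu_c(x_j)+\nu_c(x_{j-1})+2G^2\big).$$
Take $P_j$ from Lemma 3 for the pair $x_j,x_{j-1}$. The triangle inequality, (4) and Cauchy–Schwarz give
$$A\le6\Big(c\sum_j\operatorname{tr}P_j\Big)^{1/2}+\Big(\sum_j\mathbb A\big[\|(I-P_j)\delta_{js}\|^2\big]\Big)^{1/2}\le\sqrt{38Z}.$$
The weights used at time $t_j$ are $\tau_{js}=(G^2+\sum_{i<j}\|\delta_{is}\|^2)^{1/2}$, and $\mathbb A[\tau_{js}]\le G+A$. We split the pairs $(j,s)$ into two classes.

If $\|\delta_{js}\|\le\tau_{js}$, then $\|\delta_{js}\|^2/\tau_{js}\le(1+\sqrt2)(\tau_{j+1,s}-\tau_{js})$. Bound the minimum in $\ell_{t_j}$ by $\alpha_s^{t_j}$ and telescope. Since $G\le\sqrt{Z/2}$, these pairs contribute at most
$$\frac\eta{2b}(1+\sqrt2)A(G+A)\le\frac{52\eta Z}b.$$

If $\|\delta_{js}\|>\tau_{js}$, then $\tau_s^2$ at least doubles. It always lies in $[G^2,G^2(1+4n^2T)]$, so this happens at most $L$ times for each $s$. Bound the minimum by $\beta_s^{t_j}=\langle\delta_{js},u_j\rangle$, where $u_j=x_j-x_{j-1}$. These pairs contribute at most $L\,\mathbb A[\max_j\langle\delta_{js},u_j\rangle]$. Now apply (3) with $Q_j=u_ju_j^\top$. ∎

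### A.5 Theorem 6 and Corollary 7

The expected number of reconstructions is $qT\le8L\sqrt T$.

**A common estimate.** Let $1\le\theta\le T$ be a stopping time such that $\{w^0,\dots,w^t\}$ is $G$-tame whenever $t<\theta$. Define
$$E=\mathbb E\sum_{t<\theta}e_t,\qquad S=q\,\mathbb E\sum_{t<\theta}\|w^t-y^t\|^2.$$
Both are finite, because before time $\theta$ the gradient differences are bounded and the weights are bounded above and below. We claim that
$$E\le2R^2,\qquad 2\eta\,\mathbb E\sum_{t<\theta}\big(f(w^t)-f^*\big)\le3R^2.\tag{8}$$

Consider the nonnegative potential
$$\Psi_t=\|w^t-y^t\|^2+\frac{2\eta(1-q)}q\big(f(y^t)-f^*\big).$$
For $t<\theta$, Lemma 4 with $z=y^t$ and with $z=w^t$ gives
$$\mathbb E_t\|w^{t+1}-y^{t+1}\|^2\le(1-q)\big[\|w^t-y^t\|^2-2\eta(f(w^t)-f(y^t))\big]+e_t.$$
Also $\mathbb E_tf(y^{t+1})-f(y^t)=q(f(w^t)-f(y^t))$. The function values cancel, leaving
$$\mathbb E_t\Psi_{t+1}\le\Psi_t-q\|w^t-y^t\|^2+e_t.$$
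Since $f(w^0)-f^*\le GR$ and $L\ge2$, we have $\Psi_0\le2\eta GR/q\le R^2/8$. Therefore $S\le E+R^2/8$.

Next, $\mathbb E\nu_c(y^{t+1})=(1-q)\mathbb E\nu_c(y^t)+q\mathbb E\nu_c(w^t)$, so $\mathbb E\nu_c(y^t)\le\bar\nu$ by induction. Apply Lemma 5 to the reconstructions before $\theta$. The coin at time $t$ is independent of $\ell_t$, $w^t$, $y^t$ and the event $\{t<\theta\}$. Each sum over these reconstructions thus has $q$ times the expectation of the corresponding sum over all $t<\theta$. By Jensen's inequality,
$$q\,\mathbb E\sum_{t<\theta}\ell_t\le\frac{104\eta qT(\bar\nu+G^2)}b+\sqrt{2\pi}\,LG\sqrt S.$$
Substituting (5) gives
$$E\le\eta^2TH^2+\frac{\sqrt{2\pi}}4R\sqrt S\le R^2+0.63R\sqrt{E+R^2/8}.$$
This forces $E\le2R^2$. Summing Lemma 4 with $z=w^*$ proves the second part of (8).

**Part (a).** By Lemma 2 we may take $\theta=T$. Use (8) and convexity of $f$.

**Part (b).** Put $K=\log_2T$ and $D=4KR$. Call a set $Y\ni w^0$ *thin* if there are $\mu$ and $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le D^2$ and $(x-\mu)(x-\mu)^\top\preceq\Sigma$ for all $x\in Y$.

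*Thin sets are $300M$-tame.* We have $\|\mu-w^0\|\le D$, so $\|\nabla f\|\le M$ within distance $15D$ of $\mu$. Fix points $x_s\in Y$ and a unit vector $u$. Let $\xi$ be centered Gaussian with covariance $\Sigma+D^2uu^\top$. Put $d_s=\nabla f_s(x_s)-\nabla f_s(\mu)$, and let $a_s$ be the standard deviation of $\langle d_s,\xi\rangle$. Then $a_s\ge D|\langle d_s,u\rangle|$ and $a_s\ge\langle d_s,x_s-\mu\rangle$.

The function $\phi_s(x)=f_s(\mu+x)-f_s(\mu)-\langle\nabla f_s(\mu),x\rangle$ is convex and nonnegative. Its tangent at $x_s-\mu$ gives $\phi_s(\xi)\ge\langle d_s,\xi\rangle-a_s$. We have
$$\Pr(\langle d_s,\xi\rangle\ge2a_s)\ge0.022,\qquad\Pr(\|\xi\|>15D)\le2/225.$$
Consequently,
$$0.01\,D\,\mathbb A[|\langle d_s,u\rangle|]\le\mathbb E\big[\mathbb A[\phi_s(\xi)]\mathbf 1_{\|\xi\|\le15D}\big]\le2M\,\mathbb E\|\xi\|\le2\sqrt2MD.$$
It follows that $\|\mathbb A[\nabla f_s(x_s)]\|\le283M+M\le300M$.

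*The trajectory is thin with high probability.* Let $\theta$ be the first $t<T$ for which $\{w^0,\dots,w^t\}$ is not thin, or $T$ if there is none. Then (8) applies. Put $\tilde w^t=w^{\min\{t,\theta\}}$. Sum Lemma 4 with $z=w^t$ over those iterations $i\in[t,t+h)$ that precede $\theta$, using $f(w^i)\ge f^*$. Then sum over $t$ and use (8) to obtain
$$\frac1h\sum_{t<T-h}\mathbb E\|\tilde w^{t+h}-\tilde w^t\|^2\le5R^2.$$

We now use the dyadic decomposition of Rademacher and Menshov. For each pair of sibling dyadic blocks in $\{0,\dots,T-1\}$, let $v$ be half the difference of the two block means of $\tilde w$. By the last display and Jensen's inequality, $\mathbb E\sum\|v\|^2\le5R^2/4$ on each of the $K$ levels.

Each $\tilde w^t$ differs from the overall mean by a signed sum of $K$ such vectors. Hence $\Sigma=K\sum vv^\top$ satisfies the matrix inequality in the definition of thinness, and $\mathbb E\operatorname{tr}\Sigma\le5K^2R^2/4$. If $\theta<T$, then necessarily $\operatorname{tr}\Sigma>D^2$. Thus $\Pr(\theta<T)\le5/64$.

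Finally, by (8) and Markov's inequality, $\frac1T\sum_{t<\theta}(f(w^t)-f^*)$ exceeds $12RH/\sqrt T$ with probability at most $1/8$. The two failure probabilities sum to less than $1/4$. ∎

**Corollary 7.** Take $G=M$, $b=1$ and $\bar\nu=\kappa M^2\ln(eT)$. This bounds $\nu_c$ on $W$ by (6). Let $T$ be the least integer with $3RH/(2\sqrt T)\le\epsilon$. Then $T=O(\kappa\rho^2\log(\kappa\rho))$. Minimality gives $\sqrt T/H=O(R/\epsilon)$, so $qT=O(\rho\log(n\rho))$.

If $q\le1$, apply Theorem 6(a). If $q>1$, run $T$ steps of projected full gradient descent instead. This has error at most $MR/\sqrt T\le\epsilon$ and uses $T<qT$ passes. ∎

### A.6 Theorem 8

We use the normalization of Section 3.2, so $\epsilon=1/\rho$. Set
$$\begin{gathered}\Gamma=8\sqrt\kappa,\qquad\gamma=\frac{\epsilon^3}{32\Gamma^2},\qquad J=\lceil320\kappa\ln(1+8/\epsilon^2)\rceil,\\ m=\Big\lceil\Big(\frac{200}{\epsilon\gamma^2}\Big)^2\Big\rceil,\qquad\Lambda=\frac{m^2}{\gamma^3},\qquad b=\lceil m\Lambda^2(1+J\Gamma)^2\rceil.\end{gathered}\tag{9}$$
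The algorithm makes $2J+1$ passes and at most $Jm^2b(m^2+1)$ further evaluations.

For every $w\in W$, Lemma 3 with $c=1$ gives a projection $P_w$ of rank at most $4\kappa$ with $\mathbb A[\|(I-P_w)g_s(w)\|^2]\le8\kappa$. Together with (3), this yields
$$\mathbb A[\|g_s(w)\|]\le\Gamma.\tag{10}$$
In particular, $\mathbb A[\tau_s]\le1+J\Gamma$ throughout.

Let $z$ minimize $F=f+\frac\epsilon2\|\cdot\|^2$ on $W$. Every point of $W$ within distance $\epsilon/2$ of $z$ is $\epsilon$-optimal. Put $v_s=g_s(z)$ and $P=P_z$.

**Step 1: a random block is nearly stationary.** Within a round, define
$$F_t(w)=F(w)-\mathbb A\big[\mathbf 1_{s\in D_t}\big(f_s(w)-f_s(0)-\langle\nabla f_s(0),w\rangle\big)\big].$$
These functions are $\epsilon$-strongly convex. They are nonincreasing in $t$, since $D_t$ grows. Tameness gives $\|\nabla F_t\|\le2$ on $W$, and $F_t(0)=f(0)$. So $\min_WF_t$ decreases by at most $2$ during the round.

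The estimate $\hat g^t$ has conditional mean $\nabla F_t(w^t)$. Each sampled term has norm at most $\Lambda(1+J\Gamma)$, so the mean squared error is at most $1/m$. Telescoping squared distances over a block $I$ gives, simultaneously for all $x\in W$,
$$\operatorname{avg}_{t\in I}\langle\nabla F_t(w^t),w^t-x\rangle\le r_I:=\frac2{\sqrt m}+\operatorname{avg}_{t\in I}\Big(\frac{\|\hat g^t\|^2}{2\sqrt m}+2\|\hat g^t-\nabla F_t(w^t)\|\Big).\tag{11}$$

Let $d_I$ be the decrease of $\min_WF_t$ within $I$. Take $x$ in (11) to be the minimizer of the first function in the block. Then $F_t(x)-F_t(w^t)\le d_I$ for $t\in I$, and strong convexity gives
$$\tfrac\epsilon2\operatorname{avg}\|w^t-\bar w\|^2\le\tfrac\epsilon2\operatorname{avg}\|w^t-x\|^2\le r_I+d_I.$$
For a uniform block, $\mathbb E(r_I+d_I)\le9/\sqrt m$. Call the round *regular* if $r_I+d_I\le\epsilon\gamma^2/2$. By Markov's inequality this fails with probability at most $0.09$. In a regular round, $r_I\le\gamma$ and $\operatorname{avg}\|w^t-\bar w\|\le\gamma$.

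**Step 2: a poor candidate exposes underweighted components.** Put $u=\bar w-z$, so $\|u\|\le2$. Call the round *far* if it is regular and $\|u\|>\epsilon/2$. Define
$$\mathcal H=\{s:\gamma^2\|v_s\|>\tau_s\},\qquad S_t=\{s\in\mathcal H:\|g_s(w^t)\|\ge\gamma^2\|v_s\|\}.$$
The set $\mathcal H$ only shrinks from round to round, and reconstruction at $w^t$ removes all of $S_t$ from it.

Consider a far round. Put $a_s=\langle v_s,u\rangle$ and $X_{st}=\mathbf 1_{s\notin D_t}\langle g_s(w^t),u\rangle-a_s$. Inequality (11) with $x=z$ gives $\operatorname{avg}\langle\nabla F_t(w^t),u\rangle\le3\gamma$. Subtracting $\langle\nabla F(z),u\rangle\ge0$ gives
$$\operatorname{avg}\mathbb A[X_{st}]\le3\gamma-\epsilon\|u\|^2.\tag{12}$$

Let $\Delta_{st}=\|g_s(w^t)-v_s\|\,\|w^t-\bar w\|$. By (10), $\operatorname{avg}\mathbb A[\Delta_{st}]\le2\Gamma\gamma$. Monotonicity of $\nabla f_s$ gives $\langle g_s(w^t),u\rangle\ge a_s-\Delta_{st}$. There are three cases.

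- If $s\notin\mathcal H$, then $|a_s|\le2\tau_s/\gamma^2$, so $X_{st}\ge-\Delta_{st}-2\gamma^{-2}\tau_s\mathbf 1_{s\in D_t}$.
- If $s\in S_t$, then $X_{st}\ge-\Delta_{st}-|a_s|$.
- If $s\in\mathcal H\setminus S_t$, then $|\langle g_s(w^t),u\rangle|\le2\gamma^2\|v_s\|$, and hence $a_s\le2\gamma^2\|v_s\|+\Delta_{st}$. Using $-a_s=|a_s|-2\max\{a_s,0\}$, we get $X_{st}\ge|a_s|-6\gamma^2\|v_s\|-2\Delta_{st}$.

By (10), $\mathbb A[\tau_s\mathbf 1_{s\in D_t}]\le m^2\Gamma/\Lambda=\gamma^3\Gamma$. So the terms other than $\pm|a_s|$ cost at most $12\Gamma\gamma$ on average.

Also $|\mathcal H|/n\le\gamma^2\Gamma$, because $\tau_s\ge1$. By Cauchy–Schwarz, replacing $v_s$ with $Pv_s$ on $\mathcal H$ costs at most $2\gamma\sqrt{8\kappa\Gamma}\le2\Gamma^2\gamma$. Including the $3\gamma$ in (12), all errors total at most $4\Gamma^2\gamma=\epsilon^3/8\le\epsilon\|u\|^2/2$.

Define the seminorms $N_S(\xi)=4\epsilon^{-2}\mathbb A[\mathbf 1_{s\in S}|\langle Pv_s,\xi\rangle|]$. Since $\epsilon\|u\|^2/2\ge\epsilon^2\|u\|/4$, inequality (12) becomes $\operatorname{avg}[N_{S_t}(u)-N_{\mathcal H\setminus S_t}(u)]\ge\|u\|$. Equivalently,
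$$\operatorname{avg}N_{S_t}(u)\ge\tfrac12\big(N_{\mathcal H}(u)+\|u\|\big).\tag{13}$$

**Step 3: few rounds are far.** If $P=0$, then (13) is impossible and no round is far. Otherwise define
$$\Phi(\mathcal H)=\ln\int_{\operatorname{range}P}e^{-\|\xi\|-N_{\mathcal H}(\xi)}\,d\xi.$$
This potential never decreases. By (7), $0\le N_{\mathcal H}(\xi)\le8\|\xi\|/\epsilon^2$. Rescaling the integral shows that the total increase of $\Phi$ is at most $4\kappa\ln(1+8/\epsilon^2)$.

In a far round, let $\pi$ be the probability density proportional to the integrand, and put $u'=Pu/(N_{\mathcal H}(u)+\|u\|)$. Since $\|u'\|+N_{\mathcal H}(u')\le1$, translation by $u'$ changes $\pi$ by a factor of at most $e$. For $S\subseteq\mathcal H$, therefore,
$$N_S(u')\le\mathbb E_\pi[N_S(\xi+u')+N_S(\xi)]\le4\,\mathbb E_\pi N_S(\xi).$$
Jensen's inequality now gives
$$\Phi(\mathcal H\setminus S)-\Phi(\mathcal H)=\ln\mathbb E_\pi e^{N_S(\xi)}\ge N_S(u')/4.$$
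By (13), the uniform choice of $t\in I$ increases $\Phi$ by at least $1/8$ in conditional expectation. The expected number of far rounds is thus at most $32\kappa\ln(1+8/\epsilon^2)\le J/10$.

With probability at least $0.81$, the output round is regular and not far. Its candidate is then $\epsilon$-optimal. ∎

### A.7 Theorem 9

We adapt the hidden chain of Carmon *et al.* [2021] and the maximum function of Nemirovski and Yudin [1983], using random directions as in Woodworth and Srebro [2016]. Normalize $M=R=1$. It suffices to prove the two terms of the bound separately.

Both instances use independent random sign vectors of unit length, supported on disjoint blocks of $D$ coordinates. For each instance we define an *ideal oracle*. It reveals these vectors one at a time and computes its answers from revealed vectors only. Given its history, the hidden vectors retain their original distribution.

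Fix $\gamma>0$ and a query budget. For large $D$, Hoeffding's inequality and a union bound show that the following holds with probability at least $7/8$: every query point, and the output, has inner product at most $\gamma$ in absolute value with every vector still hidden when that point is chosen. We check below that the ideal answers are correct on this event, so the ideal and true runs coincide there.

**The term $n\min\{k,\rho\}$.** Let $K=\min\{k-1,\lceil\rho/2\rceil-1\}$ and $\gamma=1/(8K^{3/2})$. Use random vectors $v_1,\dots,v_K$, and write $x_j=\langle v_j,w\rangle$ and $x_0=K^{-1/2}$. Let $\psi$ vanish on $(-\infty,2\gamma]$ and have derivative $\min\{1,(t-2\gamma)/(2\gamma)\}$ for $t\ge2\gamma$. Then $\psi$ is convex and differentiable, and $\psi(t)\ge t-3\gamma$. Draw independent uniform indices $s_1,\dots,s_K$ and set
$$f_s(w)=\frac n{\sqrt K}\sum_{j:\,s_j=s}\psi(x_{j-1}-x_j).$$
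There are at most $K+1\le k$ distinct components. Since $|\partial f/\partial x_j|\le K^{-1/2}$, the objective is $1$-Lipschitz. It attains its minimum $0$ at $K^{-1/2}\sum_jv_j$. If $|x_K|\le\gamma$, telescoping gives $f(w)\ge1/(2K)>\epsilon$.

Suppose $v_1,\dots,v_r$ have been revealed. The ideal oracle reveals $v_{r+1}$ exactly when the queried index is $s_{r+1}$, and it answers using only the terms $j\le r+1$. On the event above, the omitted terms and their gradients vanish.

Each $s_j$ is uniform given the history at the start of its stage. That stage therefore ends within $n/4$ queries with probability at most $1/4$. Completing all stages within $nK/8$ queries requires at least $K/2$ such short stages. By Markov's inequality, this has probability at most $1/2$. An algorithm with this budget thus fails with probability at least $1/2-1/8>1/4$.

**The term $k\rho^2$.** Let $K=\lceil\rho^2/4\rceil-1$ and $\gamma=1/(24K\sqrt{kK})$. Use random vectors $v_{ij}$ for $i\le k$ and $j\le K$, and write $x_{ij}=\langle v_{ij},w\rangle$. With independent $\zeta_j$ uniform on $[-\gamma,\gamma]$, define
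$$h(x)=\mathbb E\max_{j\le K}(x_j+\zeta_j-5\gamma j).$$
This function is convex, differentiable and $1$-Lipschitz, and $\max_jx_j-5\gamma K\le h(x)\le\max_jx_j$.

Partition the indices into nonempty groups $A_1,\dots,A_k$. For $s\in A_i$, set
$$f_s(w)=\frac n{|A_i|\sqrt k}\,h(x_{i1},\dots,x_{iK}).$$
Then $f$ is $1$-Lipschitz. Taking every $x_{ij}=-(kK)^{-1/2}$ shows that $f^*\le-K^{-1/2}$.

At the $r$-th query to group $i$, for $r\le K$, the ideal oracle reveals $v_{ir}$ and restricts the maximum to $j\le r$. Later queries to that group are answered exactly. On the event above, every omitted term is at least $\gamma$ below term $r$, so the answers are correct.

After at most $kK/16$ queries, at most $k/16$ groups are fully revealed. At the output, Cauchy–Schwarz shows that the quantities $\max_jx_{ij}\ge\frac1K\sum_jx_{ij}$ sum over these groups to at least $-\frac14\sqrt{k/K}$. Every other group has $\max_jx_{ij}\ge-\gamma$. Hence, with probability at least $7/8$, the output satisfies
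$$f(w)\ge-\frac1{4\sqrt K}-6\gamma K\sqrt k=-\frac1{2\sqrt K}>f^*+\epsilon.$$

In both cases, averaging over the random instance yields a fixed instance on which the algorithm fails with probability greater than $1/4$. ∎
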